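# Optimal distribution of the internal null control between the wave and the heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of the support, of prescribed measure, of the null control of minimal $L^2$-norm for $\alpha y_{tt}+\beta y_t-y_{xx}=\mathcal X_\omega h$ on an interval, with Dirichlet conditions and a fixed initial datum in $H^2\times H^1$. The answer changes between the two ends of this family. For fixed $\alpha>0$ and an open dense set of data, a unique optimal set exists, and is a finite union of intervals, when $\beta$ is small and the control time is large. For fixed $\beta>0$, any control time, any volume fraction and any datum with nonzero initial position, no measurable set is optimal when $\alpha\ge0$ is small enough. The second result rests on a regularity theorem for the optimality system which is uniform in $\alpha$.

**Key words:** Telegraph equation, Optimal design, Relaxation, Singular limit, $\varepsilon$-regularity.

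## 1 Introduction and problem statement

Once a system is known to be controllable from a small region, one would like to know where this region should be placed. For the string with smooth data, the computations of Münch [9] produce genuine optimal sets. For the heat equation, those of Münch and Periago [10] produce densities with intermediate values, the sign of a problem without solution. At the end of [10], these authors propose to examine the contrast through the telegraph equation, which contains both models. We prove that the contrast is real, and that it already occurs within the hyperbolic members of the family.

Let $\Omega=(0,1)$, $\alpha,\beta\ge0$ not both zero, and $T>2\sqrt\alpha$. For a measurable $\omega\subset\Omega$, consider

$$\begin{cases}\alpha y_{tt}+\beta y_t-y_{xx}=\mathcal X_\omega h,&(t,x)\in(0,T)\times\Omega,\\ y|_{\partial\Omega}=0,\\ (y,y_t)(0)=(u^0,u^1)\in\mathcal D:=(H^2\cap H^1_0)(\Omega)\times H^1_0(\Omega).\end{cases}\tag{1}$$

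A null control is a function $h$ for which $(y,y_t)(T)=0$. When $\alpha=0$, the conditions on $y_t$ are dropped. Let $J(\mathcal X_\omega)$ be the least value of $\|h\|^2_{L^2((0,T)\times\omega)}$ among null controls. Given $0<L<1$, the design problem is

$$(P)\qquad \inf\{J(\mathcal X_\omega):\ \omega\subset\Omega\text{ measurable},\ |\omega|=L\}.$$

Its relaxation $(RP)$, in which $\mathcal X_\omega$ becomes a density $\theta$, was identified by Periago [11] for $\beta=0$ and in [10] for $\alpha=0$. Guo, Xu and Yang [2] described relaxed optimal actuators for the heat equation as saddle points. For the undamped string, Privat, Trélat and Zuazua [12] showed that, depending on the datum, an optimal set may have finitely or infinitely many components, or may fail to exist. For parabolic equations, optimal sets are known to exist for a randomized criterion [13], and a large-time problem is studied in [6]. For a fixed open $\omega$, López, Zhang and Zuazua [5] proved that the controls of (1) converge to those of the heat equation as $\alpha\to0$. We know of no earlier result on the solvability of $(P)$ when $\alpha\beta>0$.

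Our results are the following.

- **Weak damping (Theorem 2.1).** Fix $\alpha>0$ and $L$. For each datum in an open dense subset of $\mathcal D$, if $\beta$ is small and $T$ is large, then $(P)$ has a unique solution, which is a finite union of intervals.
- **Small inertia (Theorem 3.1).** Fix $\beta>0$, $T$, $L$ and any datum in $\mathcal D$ with $u^0\neq0$. Then $(P)$ has no solution for all sufficiently small $\alpha\ge0$.

The thresholds depend on the datum. For $(u^0,u^1)=(\sin\pi x,0)$, the centered interval is optimal in the first regime, and no set is optimal in the second.

The endpoint $\alpha=0$ of Theorem 3.1 is the ill-posedness suggested by the experiments of [10]. The statement for $\alpha>0$ does not follow from it. Optimal densities converge a priori only weakly as $\alpha\to0$, and every density is a weak limit of sets. We must therefore exclude microstructure at all scales, including those below $\sqrt\alpha$, where the equation propagates singularities.

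We proceed in three stages. A blow-up argument finds an interval on which the optimality system of the heat equation is nearly constant. An improvement of flatness, in the spirit of De Giorgi and of Avellaneda and Lin [1], carries this property down to the scale $\sqrt\alpha$ for the telegraph equation. Energy estimates on light cones then deal with the smaller scales.

## 2 Mathematical analysis of $(P)$

### 2.1 Relaxation

We use the reversed time $s=T-t$ and write $u(s)=y(T-s)$. States and data are extended as odd functions on $\mathbb T=\mathbb R/2\mathbb Z$, and densities as even functions; this doubles all costs. Unless otherwise specified, $\iint$ and $\|\cdot\|$ refer to $(0,T)\times\mathbb T$. Set

$$\mathcal L=\alpha\partial_s^2+\beta\partial_s-\partial_x^2,\qquad \mathcal L^*=\alpha\partial_s^2-\beta\partial_s-\partial_x^2,\qquad \mathcal H=\{z\in L^2:\mathcal Lz=0\},$$

$$\ell(z)=-\int_{\mathbb T}(\beta zu^0+\alpha z_su^0+\alpha zu^1)\big|_{s=T}\,dx .$$

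The form $\ell$ is bounded on $\mathcal H$. By Green's formula, the solution of $\mathcal L^*u=\theta h$ satisfies $u(0)=\alpha u_s(0)=0$ if and only if $\iint\theta hz=\ell(z)$ for all $z\in\mathcal H$. The least value of $\iint\theta h^2$ over such $h$ is

$$\overline J(\theta)=\sup_{z\in\mathcal H}\Big(2\ell(z)-\iint\theta z^2\Big).$$

Problem $(RP)$ is to minimize this weak-$\star$ lower semicontinuous functional over $\overline{\mathcal U}_L=\{0\le\theta\le1,\ \int_\Omega\theta=L\}$.

**Lemma 2.1** *Problem $(RP)$ has a solution, and its value is the infimum of $(P)$.*

*Proof.* For $\alpha=0$ this is [10, Theorem 2.1]. Let $\alpha>0$ and $z=\sum_{j\ge1}a_j(s)\sin(j\pi x+\vartheta_j)\in\mathcal H$. Since $T>2\sqrt\alpha$, Ingham's inequality, completed by Haraux's argument [3] for the low modes, gives
$$\int_0^Tz^2ds\ge c\sum_j\|a_j\|_{L^2}^2\sin^2(j\pi x+\vartheta_j).$$
Also $\int\theta\sin^2(j\pi x+\vartheta)\ge c_L>0$ for all $\theta\in\overline{\mathcal U}_L$. Hence

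$$\|z\|^2\le C(\alpha,\beta,T,L)\iint\theta z^2.\tag{2}$$

If $\theta_n\rightharpoonup\theta$, the odd maximizers $\varphi_n$ defining $\overline J(\theta_n)$ are therefore bounded, with a weak limit point $\varphi$. For a single mode $z$, the equation shows that $\int_0^T\varphi_nz\,ds$ is bounded in $H^1(\mathbb T)$. Thus $\iint\theta\varphi z=\ell(z)$, and $\overline J(\theta_n)=\ell(\varphi_n)\to\ell(\varphi)=\overline J(\theta)$. So $\overline J$ is weak-$\star$ continuous, and characteristic functions are dense. ■

### 2.2 First-order optimality condition

Write $\delta_hz=z(\cdot,\cdot+h)-z$.

**Lemma 2.2** *There is an odd $\varphi\in\mathcal H$ with the following property. Set $F(x)=\int_0^T\varphi^2ds$. For every solution $\theta$ of $(RP)$ there is $\lambda\ge0$ such that*

$$\iint\theta\varphi z=\ell(z)\quad\forall z\in\mathcal H,\qquad \theta=1\text{ on }\{F>\lambda\},\qquad\theta=0\text{ on }\{F<\lambda\}.\tag{3}$$

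*Moreover,*

$$\iint\theta\big[(\delta_h\varphi)^2+(\delta_{-h}\varphi)^2\big]\le2\,\ell(\delta_{-h}\delta_h\varphi),\tag{4}$$

*and, if $\alpha>0$, $\varphi$ has finite energy.*

*Proof.* The function $\min_\theta(2\ell(z)-\iint\theta z^2)$ is concave, continuous and at most $2\ell(z)-L\|z\|^2$. It thus has a maximizer $\varphi$ among odd $z$. By the minimax theorem, $(\theta,\varphi)$ is a saddle point, which gives (3); for even $z$ both sides vanish.

Take $z=-\delta_{\pm h}\varphi$ in (3). We have $-2\varphi\,\delta_h\varphi=(\delta_h\varphi)^2-\delta_h(\varphi^2)$, and $\int\theta\,\delta_hF\le0$ by the level set property. This yields (4). For $\alpha>0$ and data in $\mathcal D$, we have $|\ell(\delta_{-h}z)|\le C|h|\|z\|$. Then (2) and (4) give $\varphi_x\in L^2$. ■

From now on, $u$ denotes the state controlled by $\theta\varphi$.

### 2.3 A sufficient condition for the existence of classical solutions

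**Theorem 2.1** *Let $\alpha>0$ and $0<L<1$. There is an open dense set $\mathcal G\subset\mathcal D$, containing all nonzero data $(a\sin j\pi x,b\sin j\pi x)$, with the following property. For each datum in $\mathcal G$ there are $\beta_0,T_0>0$ such that, for $0\le\beta<\beta_0$ and $T>T_0$, problem $(P)$ has a solution. It is unique up to null sets and is a finite union of intervals.*

*Proof.* Rescale time so that $\alpha=1$, and let $\beta\le1$. The odd elements of $\mathcal H$ are
$$z_c=e^{-\beta s/2}\sum_{j\ge1}\mathrm{Re}\,(c_je^{i\omega_j(s-T)})\sin j\pi x,\qquad \omega_j^2=j^2\pi^2-\beta^2/4,\quad c\in\ell^2.$$
They satisfy $\ell(z_c)=e^{-\beta T/2}\sum\mathrm{Re}(c_j\overline{g_j})$, where
$$g_j=\int(i\omega_ju^0-u^1-\beta u^0/2)\sin j\pi x\,dx .$$
Let $h^1=\{c:\sum j^2|c_j|^2<\infty\}$. For $\beta=0$, the map from data to $g$ is an isomorphism from $\mathcal D$ onto $h^1$.

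For frequencies $\nu_j$ separated by at least $1$, Montgomery and Vaughan [8] give $\int_0^t|\sum a_je^{i\nu_js}|^2ds=(t+O(1))\sum|a_j|^2$. The weight $e^{-\beta s}\mathcal X_{[0,T]}$ is an average of functions $\mathcal X_{[0,t]}$. Set $\tau=\int_0^Te^{-\beta s}ds$ and $F_c=\sum|c_j|^2\sin^2j\pi x$. By polarization,

$$\Big\|\int_0^Tz_c^2ds-\frac\tau2F_c\Big\|_{C^i}\le C\|c\|_{\ell^2}\|c\|_{h^i},\qquad i=0,1,\quad h^0=\ell^2.\tag{5}$$

Let $\beta\to0$ and $T\to\infty$, so that $\tau\to\infty$. Write $\varphi=2\tau^{-1}e^{-\beta T/2}z_c$ and $a_j(\theta)=\int\theta\sin^2j\pi x\ge c_L$. By (3) and (5), $a_j(\theta)c_j=g_j+O(\|c\|_{\ell^2}/\tau)$ in $\ell^2$. By (4) and the same estimate for $\delta_h\varphi$, $c$ is bounded in $h^1$. Along subsequences, $(\theta,c)$ therefore converges to a solution of

$$a_j(\theta)c_j=g_j\quad(\text{with }\beta=0),\qquad\theta\text{ maximizes }\textstyle\int\theta F_c,\tag{6}$$

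and the normalized function $F$ converges to $F_c$ in $C^1$. System (6) corresponds to the functional $\sum|g_j|^2/a_j(\theta)$ studied in [12]. It determines $c$, because two solutions satisfy
$$\sum\big(a_j(\theta)+a_j(\theta')\big)|c_j-c_j'|^2+\int(\theta-\theta')(F_c-F_{c'})=0,$$
and both terms are nonnegative.

Let $\mathcal G$ be the set of data for which some $\lambda$ satisfies $|\Omega\cap\{F_c>\lambda\}|=L$ and $F_c'\ne0$ on $\{F_c=\lambda\}$. For such data, the $C^1$ convergence shows that the level set of $F$ in (3) is finite when $\beta$ is small and $T$ is large. Then (3) determines $\theta$, which is the characteristic function of finitely many intervals.

Single modes belong to $\mathcal G$. The compactness argument above shows that $g\mapsto F_c$ is continuous from $h^1$ to $C^1$, so $\mathcal G$ is open.

For density, it suffices to approximate $g$ with $g_j\ne0$ exactly for $j\le N$. Then $F_c-\lambda=\Pi(\cos2\pi x)$ for a polynomial $\Pi$ of degree $N$, and $\theta=\mathcal X_{\{F_c>\lambda\}}$. Let $\Pi_0$ have as its only zeros, all simple, the sign changes of $\Pi$ in $(-1,1)$, with $\Pi\Pi_0\ge0$ on $[-1,1]$. For small $\eta>0$ we can write $(\Pi+\eta\Pi_0)(\cos2\pi x)=F_{c'}-\lambda'$, with $c'$ close to $c$. This function has the same sign pattern, and its zeros are simple. Thus $g_j'=a_j(\theta)c_j'$ defines a nearby datum in $\mathcal G$. ■

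For the datum $(\sin\pi x,0)$ the optimal set is one interval. It is centered, by uniqueness.

## 3 Asymptotic analysis of $(P)$ for small inertia

**Theorem 3.1** *Let $\beta>0$, $T>0$, $0<L<1$ and $(u^0,u^1)\in\mathcal D$ with $u^0\neq0$.*

*(i) If $\alpha=0$, every solution of $(RP)$ takes its values, almost everywhere on some interval, in a compact subset of $(0,1)$.*

*(ii) There are $\alpha_0,c>0$ such that, for $0<\alpha<\alpha_0$, every solution of $(RP)$ satisfies $\int_\Omega\theta(1-\theta)\ge c$.*

*Consequently, $(P)$ has no solution for $0\le\alpha<\alpha_0$.*

The last assertion follows from (i), (ii) and Lemma 2.1. We rescale time so that $\beta=1$, and denote the heat semigroup by $S_t$.

### 3.1 The limit problem

For small $\alpha>0$, split $z\in\mathcal H$ as $z^\flat+z^\sharp$. The part $z^\flat$ collects the modes $e^{-\gamma s+i\xi x}$ with $\alpha\xi^2\le1/8$, where $\gamma\in[\xi^2,2\xi^2]$ is the smaller root of $\alpha\gamma^2-\gamma+\xi^2=0$. All other modes decay like $e^{-cs/\alpha}$. Mode by mode, one obtains

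$$\|s^{j/2}\partial_x^jz^\flat\|+\|s^j\partial_s^jz^\flat\|\le C_j\|z\|,\qquad\|(z^\sharp,z_s^\sharp)(s)\|_{L^2\times H^{-1}}\le C\alpha^{-C}e^{-cs/\alpha}\|z\|.\tag{7}$$

**Lemma 3.1** *Let $\alpha_n\downarrow0$, and let $(\theta_n,\varphi_n,u_n)$ solve (3). A subsequence converges weakly to a solution $(\bar\theta,\bar\varphi,\bar u)$ of (3) with $\alpha=0$. Moreover, $u_n\to\bar u$ in $L^2(0,T;H^1)$, and*

$$\iint(\theta_n+\bar\theta)(\varphi_n-\bar\varphi)^2\to0,\qquad\lim_{\delta\to0}\limsup_n\int_0^\delta\!\!\int\big(\theta_n\varphi_n^2+|\partial_su_n|^2+|\partial_xu_n|^2\big)=0.\tag{8}$$

*Proof.* We have $L\|\varphi_n\|^2\le\iint\theta_n\varphi_n^2=\ell(\varphi_n)\le C\|\varphi_n\|$. By (7), a subsequence converges strongly on $\{s\ge\delta\}$ for each $\delta>0$, so $\theta_n\varphi_n\rightharpoonup\bar\theta\bar\varphi$. Testing with single modes gives the first identity of (3) in the limit. Hence $\iint\theta_n\varphi_n^2=\ell(\varphi_n)\to\iint\bar\theta\bar\varphi^2$. For any $\theta\in\overline{\mathcal U}_L$,
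$$\iint\theta\bar\varphi^2\le\liminf\iint\theta\varphi_n^2\le\limsup\iint\theta\varphi_n^2\le\iint\bar\theta\bar\varphi^2 .$$
This proves the level set property. Taking $\theta=\bar\theta$ and expanding the squares gives the first part of (8).

The energy $E_u=\frac12\int(\alpha u_s^2+u_x^2)$ satisfies

$$E_u'=\int u_s^2+\int u_s\,\mathcal L^*u.\tag{9}$$

Thus $u_n$ is bounded in $H^1$. Multiplying its equation by $u_n$ shows that $\|\partial_xu_n\|\to\|\bar u_x\|$. Finally, (9) gives $\int_0^\delta\int u_s^2\le2E_u(\delta')+\int_0^{\delta'}\int\theta\varphi^2$ for $\delta'\ge\delta$. Average over $\delta'\in(\delta,2\delta)$, and use $\bar u\in C([0,T];H^1)$ and $\bar u(0)=0$. ■

The next lemma is related to the irregularity of adjoint states found by Micu and Zuazua [7].

**Lemma 3.2** *If $\alpha=0$ and (3) holds, then $\theta$ vanishes on no interval.*

*Proof.* Write $\varphi(s)=S_s\psi$ with $\psi=\sum\psi_j\sin j\pi x\in H^{-1}$. The operator $\Lambda=\int_0^\infty S_s\theta S_s\,ds$ maps odd elements of $H^{-1}$ boundedly into $H^1$. By (3), $g=\Lambda\psi$ belongs to $S_TL^2$. Define
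$$V(x,y)=\sum\psi_j\cos(j\pi y)\,\Lambda(\sin j\pi\cdot)(x),\qquad H(x,y)=\sum g_j\cosh(j\pi y)\sin j\pi x,$$
where $g_j$ are the sine coefficients of $g$. The function $H$ is harmonic on $\mathbb R^2$.

Suppose that $\theta=0$ on an interval $I$. Since $(j^2\pi^2-\partial_x^2)\Lambda\sin j\pi x=\theta\sin j\pi x$, the function $V$ is harmonic on $I\times\mathbb R$. Both $V$ and $H$ have Cauchy data $(g,0)$ at $y=0$, so they coincide on $I\times\mathbb R$. Hence $H$ is periodic in $y$ there, and everywhere by analyticity. Being doubly periodic and odd, $H$ vanishes. Then $\iint\theta\varphi^2\le\langle g,\psi\rangle=0$, so $\ell=0$ and $u^0=0$, a contradiction. ■

### 3.2 Improvement of flatness

Let $B_r(x)=(x-r,x+r)$, $Q_r(x)=(0,r^2)\times B_r(x)$ and $Q=Q_1(0)$. A *local solution* with parameters $(\alpha,M)$ consists of $\theta:B_1\to[0,M]$, $\varphi\in L^2(Q)$, $u\in H^1(Q)$ and $f\in L^1(B_1)$ such that

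$$\mathcal L\varphi=0,\quad\mathcal L^*u=\theta\varphi,\quad u(0)=\alpha u_s(0)=0,\quad\theta=M\text{ on }\{f>0\},\quad\theta=0\text{ on }\{f<0\}.$$

Its *rescaling* by $(x_0,r,a,b)$ is $(\theta/a,\ \varphi/b,\ u/(abr^2),\ f/(b^2r^2))$, evaluated at $(r^2s,x_0+rx)$. It has parameters $(\alpha/r^2,M/a)$. Solutions of (3) give local solutions in this way, with $f=F-\lambda$ and $M=1$ before rescaling.

The model solution is $\theta=1$, $\varphi=p$, $u=U$, $f=0$, where
$$p(s)=1-2e^{-s/\alpha},\qquad U(s)=\alpha(1-e^{-s/\alpha})-s .$$
For $\alpha=0$ these are $p=1$ and $U=-s$. Fix a nonincreasing $\zeta\in C_c^\infty([0,1))$ equal to $1$ on $[0,1/2]$, and put
$$w=\varphi-p,\qquad v=u-U,\qquad R=f-\int_0^1\zeta(\varphi^2-p^2)\,ds.$$
We call a local solution *$\varepsilon$-flat* if

$$\iint_Q\big((1+\theta)w^2+v^2\big)\le\varepsilon^2,\qquad R=R'+R'',\quad\|R'\|_{C^3}\le\varepsilon,\quad\|R''\|_{L^1}\le\alpha^3\varepsilon^2,$$

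and, when $\alpha>0$, also $\|v_x\|_{L^2(Q)}\le\varepsilon$. The primes on $R$ are labels; derivatives of $R$ are written with subscripts.

In what follows $\chi=\rho(x)\zeta(s)$, with $0\le\rho\in C_c^\infty(B_1)$. If $\mathcal Lz=0$, Green's formula gives

$$\iint\chi z\,\mathcal L^*v=\mathcal C(z,v):=\iint z\big(2\chi_xv_x-2\alpha\chi_sv_s-(\mathcal L^*\chi)v\big).\tag{10}$$

This holds for $z\in L^2$, as one sees by extending $\chi v$ by zero, shifting it in $s$ and mollifying.

The following substitute for hypoellipticity uses a classical argument from [4].

**Lemma 3.3** *Let $\mathcal Lz=0$ in an open set $O$, let $0\le\alpha\le1$, $O'\Subset O$ and $N\in\mathbb N$. Then $z=z_1+z_2$ in $O'$, with $\|z_1\|_{C^N}\le C\|z\|_{L^2(O)}$ and $\|z_2\|_{L^2}\le C\alpha^N\|z\|_{L^2(O)}$. The constant is independent of $\alpha$.*

*Proof.* Let $\varpi=\min\{\alpha^{-1/2},(1+|\tau|+\xi^2)^{1/2}\}$. Considering separately $\xi^2\ge2\alpha\tau^2$ and $\xi^2<2\alpha\tau^2$, we find
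$$\varpi(1+\alpha|\tau|+|\xi|)\le C(1+|\xi^2-\alpha\tau^2+i\tau|).$$
For $\eta\in C_c^\infty(O)$,
$$\mathcal L(\eta z)=2\alpha(\eta_sz)_s-2(\eta_xz)_x+(\eta_s-\alpha\eta_{ss}+\eta_{xx})z.$$
Hence $\varpi|\widehat{\eta z}|\le C\sum_i|\widehat{\eta_iz}|$, where the $\eta_i$ are $\eta$ and finitely many of its derivatives. By iteration, $\|\varpi^j\widehat{\eta z}\|_{L^2}\le C_j\|z\|_{L^2(O)}$ for all $j$. Split $\eta z$ at $1+|\tau|+\xi^2=1/\alpha$. ■

**Proposition 3.1** *There are universal constants $r_0\in(0,1/4)$ and $C_0$ with the following property. Let $1<M_0\le M_1$. Consider an $\varepsilon$-flat local solution with $M\ge M_0$, in one of two cases:*

*(I) $\alpha=0$ and $\varepsilon\le\varepsilon_0(M_0)$;*

*(II) $\alpha>0$, $M\le M_1$ and $\alpha,\varepsilon\le\varepsilon_0(M_0,M_1)$.*

*Then for each $|x_0|\le1/2$ there are $a,b$, with $|a-1|+|b-1|\le C_0\varepsilon$, such that the rescaling by $(x_0,r_0,a,b)$ is $\varepsilon/2$-flat.*

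*Proof.* In each case, take a sequence of counterexamples with $\varepsilon_n,\alpha_n\to0$ and centers converging to $x_0$. Let $w_n,v_n,\sigma_n,R_n$ be the quotients of $w,v,\theta-1,R$ by $\varepsilon_n$. Then
$$\mathcal L^*v_n=\theta_nw_n+\sigma_np .$$
"Locally" refers to compact subsets of $[0,1)\times B_1$.

*Step 1. Weak limits.* Test the equation with $\zeta_1(s)\eta(x)$, where $0\le\zeta_1\in C_c^\infty(1/4,1/2)$. This bounds $\theta_n$ in $L^1_{loc}$, and then $\sigma_n$ in $H^{-2}_{loc}$. In particular $\theta_n\rightharpoonup1$. In case (II), it bounds $\sigma_n$ in $H^{-1}_{loc}$, and multiplication by $\chi^2v_n$ then bounds $\sqrt{\alpha_n}\,\partial_sv_n$ locally in $L^2$.

Let $w,v,\sigma,R$ now denote weak limits along a subsequence. The smooth part of $R_n$ converges in $C^2$, and $\|R\|_{C^{2,1}}\le1$. By Lemma 3.3, $w_n\to w$ strongly on compact subsets of $Q$, and $\theta_nw_n\rightharpoonup w$. The contribution of $\{s<\delta\}$ to the last limit is $O(\sqrt\delta)$. Thus

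$$w_s=w_{xx},\qquad-v_s-v_{xx}=w+\sigma,\qquad v(0)=0.\tag{11}$$

*Step 2. We claim that $\mathcal C(w_n,v_n)\to\mathcal C(w,v)$.*

In case (I), choose $V_n(x)$ bounded in $L^2_{loc}$ with $-V_n''=\sigma_n$. Then $v_n-V_n$ solves the backward heat equation with source $\theta_nw_n$. This source is locally bounded in $L^2_sL^1_x\subset L^2_sH^{-3/4}_x$. By parabolic regularity, $v_n-V_n$ is locally bounded in $L^2H^{5/4}\cap H^1H^{-3/4}\subset CH^{1/4}$. It is therefore locally compact in $L^2H^1$, and $V_n=-(v_n-V_n)(0)$ is compact in $L^2_{loc}$.

Moreover, $W_n=\int\zeta w_n\,ds$ satisfies $W_n''=-w_n(0)-\int\zeta'w_n\,ds$, and $w_n(0)$ is bounded in $H^{-1}_{loc}$. So $W_n$ is bounded in $H^1_{loc}$, and the remaining term $2\int\rho'V_n'W_n$ converges. This proves the claim, and also that $v_n\to v$ locally in $L^2$.

In case (II), $\tilde v=\chi v_n$ satisfies $\mathcal L^*\tilde v=\rho\sigma_n\zeta p+g$, with $g$ bounded in $L^2$. Take Fourier transforms in $x$. For $|\xi|$ large, put $\nu=\min\{|\xi|,\alpha^{-1/2}\}$, and let $k$ solve
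$$\alpha k''+k'+\xi^2k=0,\qquad k(0)=0,\quad\alpha k'(0)=1 .$$
Then $|\xi k|+\nu\alpha|k'|\le C\nu e^{-c\nu^2t}$. If $\mathfrak g$ denotes the transformed right-hand side, then $\hat{\tilde v}(s)=\int_0^\infty k(t)\mathfrak g(s+t)\,dt$. The vanishing of the Cauchy data gives $\int k\mathfrak g=\int k'\mathfrak g=0$. A Laplace transform yields

$$\int_0^\infty kp=\frac{2-\alpha\xi^2}{\xi^2(2+\alpha\xi^2)},\qquad\int_0^\infty\alpha k'p=\frac{-2\alpha}{2+\alpha\xi^2}.$$

Replacing $p$ by $\zeta p$ changes these by $O(\xi^{-2}e^{-c\nu^2})$, by integration by parts. Use the second formula when $1\le\alpha\xi^2\le4$, and the first otherwise. We get

$$|\widehat{\rho\sigma_n}|\le C|\xi|\,I(0),\qquad I(s):=\nu\int_0^\infty e^{-c\nu^2t}|\hat g(s+t,\xi)|\,dt.$$

Since $\int_t^\infty k=(\alpha k'+k)/\xi^2=O(\xi^{-2})$ and $\zeta p$ has bounded variation, it follows that

$$|\xi\,\hat{\tilde v}(s,\xi)|\le C\big(I(0)+I(s)\big).\tag{12}$$

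On bounded sets of frequencies, the equation bounds $\tilde v$ in $H^1_s$. As $I(s)\le C\|\hat g(\cdot,\xi)\|_{L^2}$, we conclude that $\partial_xv_n$ is bounded in $L^\infty(0,1/2;L^2_{loc})$. Hence $\{s<\delta\}$ contributes $O(\sqrt\delta)$ to $\mathcal C(w_n,v_n)$. On $\{s\ge\delta\}$, $w_n$ converges strongly. The claim follows.

*Step 3. The limit is regular.* Use (10) with $z=w_n$, together with
$$(\varphi-p)(\theta\varphi-p)=\tfrac12(1+\theta)(\varphi-p)^2+\tfrac12(\theta-1)(\varphi^2-p^2).$$
This gives

$$\frac12\iint\chi(1+\theta_n)w_n^2+\frac1{2\varepsilon_n^2}\int\rho(\theta_n-1)f_n=\frac12\int\rho\sigma_nR_n+\mathcal C(w_n,v_n).\tag{13}$$

The right-hand side converges; the rough part of $R_n$ contributes $O(M_1\alpha_n^3)$. Optimality gives $(\theta_n-1)f_n\ge\min\{1,M_0-1\}|f_n|$. Thus $f_n/\varepsilon_n\to0$ in $L^1_{loc}$, that is,

$$R+2\int\zeta w\,ds=0.\tag{14}$$

Differentiating twice, we find that $w(0)=\frac12R_{xx}-\int\zeta'w\,ds$ is locally Lipschitz. So $w$ is locally Lipschitz for the parabolic distance, up to $s=0$.

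With $-V''=\sigma$, Schauder estimates for the backward equation show that $v-V$ is of parabolic class $C^{2+1/2}$ up to $s=0$. Since $V=-(v-V)(0)$, the same holds for $v$, and $\sigma\in C^{1/2}$. Put $w_0=w(0,x_0)$ and $\sigma_0=\sigma(x_0)$. These numbers are universally bounded, and on $Q_r(x_0)$,

$$|w-w_0|\le Cr,\qquad|v+(w_0+\sigma_0)s|+r|v_x|\le Cr^{5/2},\tag{15}$$

with $C$ universal.

*Step 4. Strong convergence.* By (10), (11) and (14), the right-hand side of (13) tends to
$$\tfrac12\int\rho\sigma R+\iint\chi w(w+\sigma)=\iint\chi w^2.$$
Since $w$ is continuous, expanding the square gives $\iint\chi(1+\theta_n)(w_n-w)^2\to0$.

In case (II), it follows from this and Step 2 that $\|g\|_{L^2(s<\delta)}$ is uniformly small for small $\delta$. We also have
$$I(0)\le C\|\hat g\|_{L^2(0,\delta)}+Ce^{-c\nu^2\delta}\|\hat g\|_{L^2},\qquad\|I\|_{L^2}\le C\nu^{-1}\|\hat g\|_{L^2}.$$
So (12) makes the high frequencies of $\tilde v_x$ uniformly small. Therefore $v_n\to v$ in $L^2(0,1/2;H^1_{loc})$.

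*Step 5. Conclusion.* Rescale with radius $r$, $a=1+\varepsilon_n\sigma_0$ and $b=1+\varepsilon_nw_0$. By (15) and Step 4, the new norms of $w$, $v$ and, in case (II), $v_x$ are at most $(Cr^{1/2}+o(1))\varepsilon_n$.

With $\zeta_r(s)=\zeta(s/r^2)$, the new remainder is $b^{-2}r^{-2}$ times

$$\varepsilon_nR_n+2\varepsilon_n\int(\zeta-\zeta_r)pw_n\,ds+\varepsilon_n^2\int(\zeta-\zeta_r)w_n^2\,ds+(b^2-1)\int\zeta_rp^2ds,$$

evaluated at the rescaled point. The first integral is bounded in every $C^j$, because $\partial_x^2\int\eta w_n\,ds=\int(\alpha\eta''-\eta')w_n\,ds$ for $\eta\in C_c^\infty(0,1)$. By Lemma 3.3, the second is the sum of a function bounded in $C^3$ and a function which is $O(\alpha_n^4)$ in $L^1$. The new rough part thus has norm at most
$$(1+o(1))\,r^{-3}\alpha_n^3\varepsilon_n^2\le(\alpha_n/r^2)^3(\varepsilon_n/2)^2 .$$

By (14), the new smooth part divided by $\varepsilon_n$ converges uniformly to $-2r^{-2}\int\zeta_r(w-w_0)\,ds$, which is $O(r)$. Its third derivative is at most $Cr+o(1)$, since
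$$\partial_x^3\int(\zeta-\zeta_r)w\,ds=-\int(\zeta-\zeta_r)'w_x\,ds$$
is universally bounded. For a small universal $r=r_0$ and large $n$, the rescaled solution is $\varepsilon_n/2$-flat. This is a contradiction. ■

**Corollary 3.1** *After decreasing $\varepsilon_0$, the following holds under the hypotheses of Proposition 3.1. There is $K=K(M_0,M_1)\ge1$ such that, for $|x_0|\le1/2$ and $K\sqrt\alpha\le r\le r_0$,*

$$\iint_{Q_r(x_0)}\big(w^2+r^{-4}v^2\big)\le C\varepsilon^2r^3,\qquad\int_{B_r(x_0)}\theta\ge r/C.\tag{16}$$

*If $\alpha=0$, then $|\theta-1|\le C\varepsilon$ a.e. on $B_{1/2}$, and $\|\varphi_x\|_{L^2((0,1)\times B_{1/2})}\le C\varepsilon$.*

*Proof.* Iterate the proposition, with $(1+M_0)/2$ and $2M_1$ in place of $M_0$ and $M_1$, for as long as $\alpha r_0^{-2j}\le\varepsilon_0$. At radius $r_0^j$ we obtain a $2^{-j}\varepsilon$-flat rescaling with $a,b=1+O(\varepsilon)$. As in Step 1, the average of $\theta$ against a fixed smooth bump at that scale is $1+O(\varepsilon)$. This gives (16).

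For $\alpha=0$ the iteration never stops. The bound on $\theta$ follows at Lebesgue points. Interior estimates give $|\varphi_x|\le C\varepsilon s^{(\gamma-1)/2}$, where $r_0^\gamma=1/2$. ■

### 3.3 Flat points for the heat equation

**Proposition 3.2** *Let $\alpha=0$ and let (3) hold. There is $M_0>1$ such that, for every $\varepsilon>0$, some rescaling with $M\ge M_0$ is $\varepsilon$-flat.*

*Proof.* We regard all functions as periodic on $\mathbb R$. Put
$$q=(F-\lambda)_+,\qquad\Gamma_t(s)=S_t(\varphi(s)^2)-\varphi(s+t)^2\ge0 .$$
Thus $\Gamma_t(s,x)$ is the variance of $\varphi(s)$ under the heat kernel centered at $x$. Almost everywhere on $\{\theta>0\}$ we have $S_tF\le\lambda+S_tq=F-q+S_tq$. For $t\le T/2$, this gives on that set

$$q+\int_0^T\Gamma_t\,ds\le S_tq+\int_0^t\varphi^2ds,\tag{17}$$

$$S_t\Big(\int_0^t\varphi^2ds\Big)\le S_tq-q+\int_0^{2t}\varphi^2ds=:tA_t.\tag{18}$$

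*Step 1. Selection of intervals.* Define
$$n(x,r)=\int_{B_r(x)}\theta,\qquad m(x,r)=\int_{B_r(x)}\theta\Big(q+\int_0^{\min(r^2,T)}\varphi^2ds\Big),\qquad\Phi=nm .$$
Call $(x_k,r_k)$ *admissible* if $r_k\to0$, if $\theta(x_k+r_k\cdot)$ converges in $L^1_{loc}$ to a constant in $[0,1)$, and if, for some $C$ and $N$,

$$\Phi(x_k,r)\le C(r/r_k)^N\Phi(x_k,r_k)\qquad\text{for all }r\ge r_k.\tag{19}$$

We construct such a sequence. The analytic function $\int_{T/2}^T\varphi_x^2ds$ has finitely many zeros in a period. Let $x_0$ be a Lebesgue point of $\theta$, not among these zeros, with $\theta(x_0)<1$. Near $x_0$ we have $\int_0^T\Gamma_t\,ds\ge ct$ for small $t$.

Integrate (17) against $\theta$ on $B_r(x)$, with $t=r^3$. On this interval, $S_tq\le r^{-3/2}m(x,2r)+Ce^{-c/r}$. We obtain $m(x,2r)\ge cr^4n(x,r)$ for $x$ near $x_0$ and small $r$. In particular,

$$n(x,r)\ge r^2\quad\Longrightarrow\quad\Phi(x,2r)\ge cr^8.\tag{20}$$

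Suppose first that $n(x_0,\ell_k)\ge\ell_k^2$ for some $\ell_k\to0$. Take $x_k=x_0$, and let $r_k$ maximize $r^{-9}\Phi(x_k,r)$ over $r\ge\ell_k$. By (20) the maximum tends to infinity, so $r_k\to0$ and the sequence is admissible.

Otherwise $n(x_0,r)<r^2$ for small $r$. By Lemma 3.2, there are Lebesgue points $x_k\to x_0$ with $\theta(x_k)>0$. For small $r\ge|x_k-x_0|$ we have $n(x_k,r)\le4r^2$. Let $\ell_k$ be the largest radius at most $|x_k-x_0|$ with $n(x_k,\ell_k)\ge4\ell_k^2$, and choose $r_k$ as before. Again $r_k\to0$, and now $n(x_k,r_k)\le4r_k^2$. With (19), the rescaled $\theta$ tends to $0$ in $L^1_{loc}$.

*Step 2. Bounds along an admissible sequence.* Rescale by $(x_k,r_k,a_k,b_k)$ so that the new $n$ and $m$ equal $2$ on $B_1$. Denote the new density, viewed as a measure, by $\mu_k$, and let $T_k=T/r_k^2$. Since $n$ and $m$ are nondecreasing, (19) gives polynomial growth of both, uniformly in $k$. It also shows that $1/(a_kb_k)$ is at most a power of $1/r_k$.

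Apply (18) with $t=r^2$ and integrate on $B_1$ against $\mu_k$. This shows that $\|\varphi_k\|_{L^2(Q_r)}$ grows at most polynomially in $r$; for $r^2\ge T_k/2$, use periodicity. So there is $N'$ such that $|\partial_x^j\varphi_k|\le C_js^{N'-j/2}$ for $|x|\le1$ and $1/2\le s\le T_k$.

Next write $u_k=\tilde u+y$, with $\tilde u(s)=\int_s^2S_{\sigma-s}(\varphi_k(\sigma)\mu_k)\,d\sigma$. The source is locally bounded in $L^2H^{-3/4}$. Hence $\tilde u$ is bounded in $CL^2_{loc}$, with polynomial growth in $x$, and compact in $L^2_{loc}$. By Duhamel's formula from $s=T_k$, all sufficiently high $x$-derivatives of $y$ are uniformly polynomially bounded for $0\le s\le1$. Since $y(0)=-\tilde u(0)$ and $y_s=-y_{xx}$, interpolation and Taylor's formula in $s$ bound $y$ itself. Thus $u_k$ is compact in $L^2_{loc}([0,1]\times\mathbb R)$, with polynomial growth.

We claim that, for every $\kappa>0$ and uniformly in $k$,

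$$e_\kappa(t):=\frac1t\int_0^t\!\!\int e^{-\kappa x^2}\varphi_k^2\,d\mu_k\,ds\le C_\kappa\qquad(0<t\le1).\tag{21}$$

We drop the index $k$. The density of $\mu$ is at most $1/a$, with equality on $\{q>0\}$. For $\rho=e^{-\kappa x^2}$, it follows that
$$\int\rho(S_tq-q)\,d\mu\le\int q(S_t\rho-\rho)\,d\mu\le Ct .$$
Therefore

$$\int e^{-\kappa x^2}A_t\,d\mu\le C+2e_\kappa(2t).\tag{22}$$

By (18) and interior estimates, for $\mu$-a.e. $x$, all $x'$ and $t/8\le\sigma\le t$,

$$|\partial_x^j\varphi(\sigma,x')|\le C_jt^{-j/2}e^{C|x-x'|^2/t}A_t(x)^{1/2}.\tag{23}$$

Let $D(s)=\varphi(s)-\varphi(s+t)$. Its Appell transform is the solution of the heat equation
$$z(s,x)=\varrho(s,x)D(s',x'),\qquad\varrho=\frac{e^{-\kappa x^2/(1+4\kappa s)}}{\sqrt{1+4\kappa s}},\quad(s',x')=\frac{(s,x)}{1+4\kappa s}.$$
Let $\tilde\zeta(s)=\zeta(s/s_0)$, with $s_0$ small depending on $\kappa$, and let $t\le s_0/2$. Green's formula gives $\iint\tilde\zeta z\varphi\,d\mu\,ds=\iint\tilde\zeta'zu=O(t)$.

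Since $2\varphi D\ge\varphi(s)^2-\varphi(s+t)^2$, we have
$$\iint\tilde\zeta\varrho\,\varphi D\,d\mu\,ds\ge ct\,e_\kappa(t)-Ct .$$
Here $|s-s'|\le Cs^2$ and $|x-x'|\le Cs|x|$. So (23) bounds $\varrho|\varphi|\,|D(s',x')-D(s,x)|$ by
$$Ce^{-\kappa x^2/2}\,ts^{-1/2}A_{2s}\quad(s\ge t),\qquad Ce^{-\kappa x^2/2}\,s^{1/2}(A_{2s}+A_{2t})\quad(s\le t).$$
With (22), we obtain

$$e_\kappa(t)\le C+C\int_0^{s_0}\min\{s^{-1/2},s^{1/2}/t\}\,e_{\kappa/2}(4s)\,ds+Ct^{1/2}e_{\kappa/2}(4t).$$

Start from $e_\kappa(t)\le C_\kappa/t$, valid for every $\kappa$. Three applications give successively $O(t^{-2/3})$, $O(t^{-1/6})$ and $O(1)$. This proves (21).

Finally, $q_k$ disappears in the limit. By (17) and (21),
$$\int_{B_r}q_k\,d\mu_k\le\int_{B_r\cap\{q_k>0\}}S_tq_k\,d\mu_k+C_rt .$$
On $B_r$ we have $S_tq_k\le C_{r,t}a_k$. Also $a_k\mu_k(B_r\cap\{q_k>0\})=|B_r\cap\{q_k>0\}|\to0$, by admissibility. Letting $k\to\infty$ and then $t\to0$, we get $\int_{B_r}q_k\,d\mu_k\to0$.

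*Step 3. Limits.* Along a subsequence, $\mu_k\rightharpoonup\mu$ and $\varphi_k\to\varphi$ smoothly for $s>0$. Call such a pair $(\mu,\varphi)$ a *limit*. By (21), no mass is lost at $s=0$. Thus every limit has polynomial growth and satisfies:

(a) $\varphi\mu\ne0$;

(b) $\int_0^\infty\Gamma_t\,ds\le\int_0^t\varphi^2ds$ $\mu$-a.e., for each $t>0$;

(c) $G:=\int_0^\infty\varphi_x^2ds$ belongs to $L^1_{loc}(\mu)$;

(d) $\int_0^\infty\int\varphi\,S_sz_0\,d\mu\,ds=0$ whenever $\hat z_0\in C_c^\infty(\mathbb R\setminus\{0\})$.

Property (c) follows from (b), (21) and Fatou's lemma. For (d), the term at $s=T_k$ in Green's formula is exponentially small.

Limits can be blown up again. Define $\Phi$ for $(\mu,\varphi)$, with $q=0$, and suppose that $\Phi(x_1,r)\ge cr^{N_1}$ for small $r$. Take $N_2>\max\{N,N_1\}$. By almost maximizing $r^{-N_2}\Phi(x_1,r)$ over $r\ge1/j$, choose radii $\rho_j\to0$, with $\mu(\{x_1\pm\rho_j\})=0$, at which (19) holds with exponent $N_2$.

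For $k=k(j)$ large enough, $(x_k+r_kx_1,r_k\rho_j)$ is admissible. Indeed, (19) follows from convergence for bounded rescaled radii, and from the original growth bound for large ones. Hence a subsequence of the normalized blow-ups of $(\mu,\varphi)$ at $x_1$ converges to another limit.

*Step 4. There is a limit with $\mu=dx$ and $\varphi^2=1$.* Suppose first that $\mu(\{G>0\})>0$. Choose $x_1$ with $0<G(x_1)<\infty$ and $\mu(B_r(x_1))\ge cr$ for small $r$. Choose it also to be a $\mu$-Lebesgue point of all the functions $\int_0^{1/j}\varphi_x^2ds$. By (b), $m(x_1,r)\ge cr^2n(x_1,r)$. We may thus blow up at $x_1$, with amplitudes $b$ bounded below. The $\mu$-average of $\int_0^{r^2}\varphi_x^2ds$ on $B_r(x_1)$ tends to zero, so the new limit has $G=0$ $\mu$-a.e.

We may therefore assume that $G=0$ $\mu$-a.e. If $\varphi$ is not constant, analyticity shows that $\mu$ has discrete support. Pick an atom $x_1$. By (b) and analyticity, $\int_0^t\varphi(s,x_1)^2ds\ge ct^{N_1}$ for some $N_1$. Blowing up gives a limit with $\mu=2\delta_0$. Then (d) says that the Laplace transform of $\varphi(\cdot,0)$ vanishes, which contradicts (a).

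So $\varphi$ is a nonzero constant. By (d), $\hat\mu$ is supported at the origin, so $\mu$ has a polynomial density. A last blow-up, at a point where this density is positive, gives the claim. Changing the sign of $b_k$, we arrange that $\varphi=1$.

*Step 5. Flatness.* Consider the corresponding admissible sequence. It has $M_k=1/a_k\ge M_0>1$ for large $k$. By (21), $\iint_Q(\varphi_k-1)^2d\mu_k\,ds\to0$. For fixed $t$, $S_t(e^{-x^2}\mu_k)$ is bounded below on $B_1$, by a constant independent of $t\le1$, when $k$ is large. So (18), (21) and (22) give $\limsup_k\int_0^t\int_{B_1}\varphi_k^2\le Ct$. Hence $\varphi_k\to1$ in $L^2(Q)$.

If $u$ is a limit of $u_k$, then $u+s$ is a tempered solution of the backward heat equation which vanishes at $s=0$. By Fourier transform, $u=-s$.

Lastly, $R_k=\int_0^{T_k}(1-\zeta)\varphi_k^2\,ds+\text{const}$ has bounded derivatives of sufficiently high order, by Step 2. Since $f_k=q_k$ $\mu_k$-a.e., we have $\int_{B_1}|R_k|\,d\mu_k\to0$. As $\mu_k\rightharpoonup dx$, the Taylor polynomials of $R_k$ are bounded. Hence $R_k\to0$ in $C^3(B_1)$. ■

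### 3.4 Proof of Theorem 3.1

Assertion (i) follows from Proposition 3.2 and Corollary 3.1. For (ii) we need a local observability estimate.

**Lemma 3.4** *Let $\mathcal R=(0,10)\times B_{10}$. Suppose that $0\le\theta\le1$ and $\int_I\theta\ge\kappa>0$ for every unit interval $I\subset B_{10}$. If $y$ has finite energy and $y_{ss}-y_{xx}=g$, then*
$$\int_{B_1}(y^2+y_s^2+y_x^2)(0,x)\,dx\le C_\kappa\iint_{\mathcal R}(\theta y_x^2+y^2+g^2).$$

*Proof.* Subtracting the Duhamel term, we may assume $g=0$. Then $y_x=A(x-s)+B(x+s)$ on $\{|x|+s<10\}$. Let $\delta=1/(4j)$, with $j$ to be chosen. Pick $I\subset(3,4)$ of length $\delta$ with $\int_I\theta\ge\kappa\delta$. Let $\Theta$ be the law of $2(x-x')$, where $x,x'$ are independent with density proportional to $\theta\mathcal X_I$.

Comparing $y_x$ at two points with the same value of $x+s$ gives
$$\int\|A(\cdot+h)-A\|^2_{L^2(B_2)}\,d\Theta(h)\le C\iint\theta y_x^2 .$$
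By the triangle inequality, the same holds on $B_{3/2}$ for the convolution power $\Theta^{*j}$.

After dilation by $1/\delta$, the law $\Theta$ is supported in $[-2,2]$, has density at most $1/\kappa$, and has a nonnegative Fourier transform. This transform is at least $1-2\xi^2$, is at most $1-c_\kappa$ for $|\xi|\ge1$, and has integral at most $C/\kappa$. By Fourier inversion, the density of $\Theta^{*j}$ on $[-1,1]$ is at least $cj^{-1/2}-C_\kappa(1-c_\kappa)^j$. This is positive for a suitable $j=j(\kappa)$.

Hence the $L^2(B_1)$-distance from $A$ to its mollification at scale $\delta$ is controlled by $\iint\theta y_x^2$. The mollification is controlled by $\|y\|_{L^2}$, since $2A=y_x-y_s$. The function $B$ is treated symmetrically, and $y(0)$ is then bounded by the derivatives and $\|y\|_{L^2}$. ■

*Proof of Theorem 3.1 (ii).* Suppose that $\alpha_n\downarrow0$ and $\int\theta_n(1-\theta_n)\to0$. Pass to the subsequence of Lemma 3.1, and drop the index $n$.

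*Step 1. Global bounds.* By (4) and (7), $\iint\theta\varphi_x^2\le C+e^{-c/\alpha}\|\varphi_x\|$. Fix $d>0$. By Lemma 3.2 and weak convergence, $\theta$ has mass bounded below on all intervals of length $d$. The function $y=e^{s/2\alpha}\varphi$ solves $\alpha y_{ss}-y_{xx}=y/4\alpha$. Apply Lemma 3.4 in the variables $(s/(d\sqrt\alpha),x/d)$, and use the decay of the energy. We find
$$\|\varphi_x\|\le C_d\,e^{6d/\sqrt\alpha}\big(1+\|\sqrt\theta\varphi_x\|\big).$$
As $d$ is arbitrary,

$$\iint\theta\varphi_x^2=O(1),\qquad\|\varphi_x\|\le e^{o(1/\sqrt\alpha)}.\tag{24}$$

By (7), applied to $\varphi$ and $\varphi_x$, the pair $(\varphi^\sharp,\varphi^\sharp_s)$ is exponentially small in $H^1\times L^2$ for $s\ge c\sqrt\alpha$, whatever $c>0$.

*Step 2. Flatness.* Apply Proposition 3.2 to the limit, and iterate Proposition 3.1 at the center. We obtain rescalings that are $\varepsilon$-flat with $\varepsilon$ arbitrarily small, while $M$ stays in a fixed compact subset of $(1,\infty)$.

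From the estimates at the preceding scale, we may also assume that $1/2\le\bar\theta\le(1+M)/2$ on $B_1$, and that $\|\bar u_{xx}\|_{L^2(Q)}\le C$ by parabolic regularity. By interpolation, we may further assume $\|\bar u_x\|_{L^2(Q)}\le\varepsilon$.

Fix one such rescaling, in which $T\ge4$, and use these variables from now on. Constants $C$ depend only on the range of $M$. The symbols $O(1)$ and $o(1)$ refer to $\alpha\to0$.

By (8), $\varphi\to\bar\varphi$ in $L^2(Q)$, and $F\to\bar F=\bar\lambda$ in $L^1(B_1)$. Hence $\lambda\to\bar\lambda$; otherwise $\theta$ would tend to $0$ or $M$ on $B_1$ along a subsequence. Now
$$R=\int_0^T(1-\zeta)\varphi^2ds+\int\zeta p^2ds-\lambda .$$
The part involving only $\varphi^\flat$ converges smoothly to $\bar R$. The rest is exponentially small in $W^{2,1}$. Indeed, using the equation and integrating by parts in $s$, its second derivative involves only first derivatives of $\varphi^\flat$ and $\varphi^\sharp$, at times $s\ge1/2$. With Lemma 3.1, we see that the solution is $2\varepsilon$-flat for small $\alpha$. So (16) holds.

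Apply Lemma 3.4 to $e^{s/2\alpha}w$, with $d=2K\sqrt\alpha$, and sum over adjacent intervals. For $l\le0.4$, (16) gives

$$\mathcal E(l):=\int_{B_l}(w^2+\alpha w_x^2+\alpha^2w_s^2)(0,x)\,dx\le C\int_0^{1/2}\!\!\int_{B_{l+0.05}}\theta\varphi_x^2+C\varepsilon^2.\tag{25}$$

Put $s_1=\sqrt\alpha/20$. The energy inequality on a shrinking cone gives

$$\alpha\int_0^{s_1}\!\!\int_{B_{l-0.05}}w_s^2\le\mathcal E(l).\tag{26}$$

*Step 3. Bounds on derivatives.* We first show that

$$\alpha\int_{s_1}^T\!\!\int\varphi_s^2=O(1),\qquad\alpha\int_{s_1}^T\!\!\int\theta\varphi_s^2\to0.\tag{27}$$

By Step 1, we may replace $\varphi$ by $\varphi^\flat$. The first bound is then (7). For the second, interpolation in $s$ and (7) bound $t^2\int_t^{2t}\int\theta(\varphi^\flat_s)^2$ by a constant times $(\int_t^{2t}\int\theta(\varphi^\flat)^2)^{1/2}$. This is uniformly small for small $t\ge s_1$, by (8). Sum over dyadic $t$.

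By (24) and (25), $\mathcal E(0.4)=O(1)$. Multiply $\mathcal Lw=0$ by $w$ times a squared cutoff, and use (26) and (27). We obtain

$$\|\varphi_x\|_{L^2((0,1)\times B_{0.3})}=O(1).\tag{28}$$

Next, $Z=u_s$ solves $\mathcal L^*Z=\theta\varphi_s$, and $\alpha E_Z(T)=O(1)$ since the data lie in $\mathcal D$. By (9), $\alpha\int_1^T\int Z_s^2=O(1)$. Multiplying the equation by $Z$ times a cutoff in $s$ gives $\int_2^3E_Z\,ds=O(1)$. Thus $E_Z=O(1)$ at some time in $(2,3)$. Starting from that time, (9) and (27) give

$$\alpha\int_{s_1}^2\!\!\int u_{ss}^2+\sup_{s_1\le s\le2}\alpha E_Z(s)\to0.\tag{29}$$

Let $\sigma=\theta-1$. The function $v_s$ solves $\mathcal L^*v_s=\theta w_s+\sigma p_s$, with $v_s(0)=0$ and $\alpha v_{ss}(0)=\theta w(0)-\sigma$. On the expanding cone $\mathcal K_l=\{0<s<s_1,\ |x|<l+s/\sqrt\alpha\}$, the energy inequality and (29) yield

$$\frac12\int_{B_l}(\theta w(0)-\sigma)^2+\alpha\iint_{\mathcal K_l}v_{ss}^2\le-\alpha\iint_{\mathcal K_l}(\theta w_s+\sigma p_s)v_{ss}+o(1).\tag{30}$$

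Take $l=0.3$. By (26) and $\alpha\int p_s^2\le2$, we get $\alpha\iint_{\mathcal K_l}v_{ss}^2=O(1)$. With (29), this shows that $\alpha u_{ss}\to0$ in $L^2((0,1)\times B_{0.3})$. Therefore $u_{xx}=\alpha u_{ss}-u_s-\theta\varphi$ is bounded in that space. By (8), its norm on $\{s<\delta\}$ is uniformly small for small $\delta$.

*Step 4. Smallness of the energy.* Let $\rho\in C_c^\infty(B_{0.3})$ equal $1$ on $B_{0.25}$. Apply (10) to $\delta_h\varphi$ and $\delta_hu$. We have
$$\delta_h\varphi\,\delta_h(\theta\varphi)=\tfrac12(\theta+\theta(\cdot+h))(\delta_h\varphi)^2+\tfrac12\delta_h\theta\,\delta_h(\varphi^2),$$
and optimality gives $\delta_h\theta\,\delta_hf\ge0$. Divide by $h^2$ and let $h\to0$:

$$\iint\chi\theta\varphi_x^2\le-\frac12\int\theta(\rho R_x)_x+\mathcal C(\varphi_x,u_x).$$

By Step 2, the first term on the right is at most $C\varepsilon+o(1)$. In the second, the contribution of $\{s<\delta\}$ is uniformly small, by (8), (28) and Step 3. For $s\ge\delta$, $\varphi_x$ converges strongly and $u_{xx}$ weakly, while $\alpha\chi_su_{xs}\to0$ by (29). So this term tends to $\mathcal C(\bar\varphi_x,\bar u_x)$, which is at most $C\varepsilon$ by Corollary 3.1. With (25), we obtain

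$$\mathcal E(0.2)\le C\varepsilon+o(1).\tag{31}$$

*Step 5. Conclusion.* Take $l=0.1$ in (30). By (26) and (31), the term containing $w_s$ is absorbed on the left, with an error $C\varepsilon+o(1)$. In the term containing $\sigma p_s$, the region $|x|>l$ contributes $O(\alpha^{1/4})$, by Cauchy–Schwarz.

For $|x|<l$, integrate twice by parts in $s$, using $v(0)=v_s(0)=0$. The boundary terms at $s_1$ are exponentially small. What remains is at most
$$C\alpha^{-2}\int_0^{s_1}\!\!\int_{B_l}e^{-s/\alpha}|v|\le C\varepsilon,$$
because (16) gives $\int_0^t\int_{B_l}|v|\le C\varepsilon(t+\alpha)^2$. Using (31) once more, we conclude that
$$\limsup_{\alpha\to0}\int_{B_{0.1}}(\theta-1)^2\le C\varepsilon .$$

On the other hand, our assumption says that the distance from $\theta$ to $\{0,M\}$ tends to zero in measure. The left-hand side is thus at least $0.2\min\{1,M-1\}^2$. Since $C$ and the range of $M$ do not depend on $\varepsilon$, this is a contradiction for small $\varepsilon$. ■

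## 4 Concluding remarks

For data in the open dense set of Theorem 2.1, the design problem is solvable under weak damping and large control time, and unsolvable under small inertia. The loss of optimal sets therefore happens before the parabolic limit is reached. For small $\alpha>0$, the equation still has finite propagation speed and is exactly controllable from every set of positive measure, yet the optimal actuator must be a mixture.

We have not located the transition. The constant $\alpha_0$ comes from compactness arguments, and we do not know whether a single threshold separates the two regimes. We also do not know whether Theorem 2.1 holds for all analytic data.

The regularity of the data is used in an essential way, through (4), to exclude oscillations below the scale $\sqrt\alpha$. Data of merely finite energy are not covered. Extensions to variable coefficients or to higher dimensions would need substitutes for the translation argument and for Lemma 3.4.
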